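# Linear-time erasure recovery beyond the design distance for quantum expander codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishna and Pattison recently showed that a quantum expander code with expansion parameter below $1/4$ can recover from an erasure $L$ in time $O(|L|)$ whenever $L$ is smaller than the *design* distance, a lower bound on the true distance $D$. We give a deterministic decoder, *Column-Peeling*, that also runs in time $O(|L|)$ and has a larger radius. Under their hypotheses, the guaranteed radius at least doubles, up to an additive constant. For every fixed left degree $\Delta_V\ge3$ and every sufficiently large constant right degree, on the code built from a random biregular graph, the decoder with high probability corrects *every* erasure of size at most $D-1$. This radius is optimal. The decoder peels whole columns of qubits and makes a guess when it is stuck. We show that expansion at two scales limits the number of guessed bits to a constant, even at sizes where unique neighbors are no longer guaranteed.

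## 1 Introduction

A linear code of distance $d$ determines any $d-1$ erased symbols, and Gaussian elimination finds them. For classical expander codes [SS96], the Peeling decoder finds erased symbols in linear time, provided that at each step some check sees exactly one of them. Expansion guarantees such checks only up to a certain size, which can be far below $d$.

The same gap appears in quantum expander codes [TZ14, LTZ15], a family of constant-rate quantum LDPC codes on $N$ qubits with distance $\Theta(\sqrt N)$. Krishna and Pattison [KP26] introduced Small-Set-Peeling, which corrects an erasure $L$ in time $O(|L|)$. Their theorem needs an expansion parameter below $1/4$ and covers erasures smaller than the design distance. This leaves open whether linear time suffices for all erasures smaller than the true distance $D$.

**Our main result is a linear-time erasure decoder that goes beyond the design distance, and reaches the true distance on random high-rate quantum expander codes.** It has the following features.

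1. **An optimal radius.** For random graphs with fixed left degree $\Delta_V\ge3$ and large constant right degree $\Delta_C$, the radius is $D-1$ with high probability. For $\Delta_V\ge5$, this exceeds the guarantee of [KP26] by a factor that tends to infinity with $\Delta_C$. For $\Delta_V\in\{3,4\}$, their hypothesis fails on all large graphs [CCLO21, Fact 3.5].
2. **A larger radius with no new hypotheses.** On every code covered by [KP26], the guaranteed radius at least doubles, up to an additive constant.
3. **Decoding without unique neighbors.** If small sets expand well enough, the expansion parameter at the scale of the erasure may be close to $2/3$. Unique neighbors are guaranteed only below $1/2$.

These gains have a price. Unlike Small-Set-Peeling, our decoder is not graph-local. The constants in our results on random graphs, including the required size of $\Delta_C$, are very large, and we do not prove that the true distance is reached at every rate.

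### 1.1 Our Result

Let $G$ be a $(\Delta_V,\Delta_C)$-biregular graph on $V\sqcup C$, with $|V|=n>m=|C|$ and constant degrees. Let $\mathcal H$ be the hypergraph product of two copies of $G$. **Throughout, $D$ is the true distance of $\mathcal H$.** A decoder *corrects* an erasure $L$ if, for every error $E$ supported in $L$, it maps $L$ and the syndrome of $E$ to a correction that differs from $E$ by a stabilizer. Section 3 has the full definitions.

The theorem of [KP26] assumes that $G$ is an $(\alpha_V,\epsilon_V,\alpha_C,\epsilon_C)$ bidirectional expander with $\epsilon_V,\epsilon_C<1/4$. It covers $|L|\le\min(\alpha_Vn,\alpha_Cm)$. We let a second, weaker expansion property determine the radius. All expansion parameters are positive constants, and implied constants may depend on them and on the degrees.

**Theorem 1.** *Suppose $G$ is both an $(\alpha_V,\epsilon_V,\alpha_C,\epsilon_C)$ and a $(\beta_V,\epsilon'_V,\beta_C,\epsilon'_C)$ bidirectional expander, where*
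$$\epsilon_V+3\epsilon_V'<2,\qquad \epsilon_C+3\epsilon_C'<2 .$$
*Then Column-Peeling corrects every erasure $L$ with $|L|\le\min(D-1,\ \beta_Vn,\ \beta_Cm)$ in time $O(|L|)$.*

Taking the two sets of parameters equal recovers the theorem of [KP26]. Taking $\epsilon'_V>1/2$ allows $\beta_Vn$ to exceed the distance itself.

**Theorem 2.** *For every $\Delta_V\ge3$ there is a $\Delta_0$ such that the following holds for every fixed $\Delta_C\ge\Delta_0$. Let $G$ be a uniformly random $(\Delta_V,\Delta_C)$-biregular graph. With probability $1-o(1)$ as $n\to\infty$, Column-Peeling corrects every erasure $L$ with $|L|\le D-1$ in time $O(|L|)$.*

No decoder has a larger radius, because the support of a minimum-weight logical operator is not correctable. The next statement uses only the hypotheses of [KP26].

**Theorem 3.** *Suppose $G$ is an $(\alpha_V,\epsilon_V,\alpha_C,\epsilon_C)$ bidirectional expander with $\epsilon_V,\epsilon_C<1/4$, and that $a_V=\lfloor\alpha_Vn\rfloor$ and $a_C=\lfloor\alpha_Cm\rfloor$ are at least $2$. Column-Peeling corrects, in time $O(|L|)$, every erasure with*
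$$|L|\le\min\Big\{D-1,\ \Big(\frac1{\epsilon_V}-\frac43\Big)(a_V-1),\ \Big(\frac1{\epsilon_C}-\frac43\Big)(a_C-1)\Big\}.$$
*This includes every erasure with $|L|\le\min\{(a_V-1)/(2\epsilon_V),\ (a_C-1)/(2\epsilon_C)\}$.*

The method also applies at small degrees.

**Theorem 4.** *For a uniformly random $(3,6)$-biregular graph, with probability $1-o(1)$, Column-Peeling corrects every erasure $L$ with $|L|\le\min(D-1,\ 0.023n)$ in time $O(|L|)$.*

For comparison, Gallager's lower bound on the distance of this classical ensemble is about $0.0227n$ [Gal63, LS02]. The analogous bound for the radius of classical Peeling is about $0.018n$ [OVZ05].

### 1.2 Related work

**Erasure recovery for quantum codes.** The closest work is [KP26], from which we take the idea of using generators to move an error outside the original erasure. Ostrev [Ost26] decodes by peeling sets of rows and columns, in time $O(N)$ and for $\epsilon<1/3$. His decoder also handles errors at unknown locations, and its radius is about $\frac{1-3\epsilon}{1-2\epsilon}$ times the design distance. The row and column structure was used earlier in [QC21, CLLD24].

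Symbolic guessing has been applied to quantum codes in [FLL26, PGYP26]. Freire, Le Régent and Leverrier [FLL26] show that $J$ guesses cost $O(J^2|L|)$ time. They also show that $D-s$ guesses suffice below the distance, where $s$ is the stopping distance of the quantum check matrices. For quantum expander codes $s=O(1)$, so this budget is $\Theta(\sqrt N)$.

**Classical codes.** Guessing is a standard extension of Peeling [PF04, MMU08]. Guessing inside a largest component of the graph of degree-two checks is the rule used for Raptor codes [LSWS07]. In the worst case, Ron-Zewi, Wootters and Zémor [RWZ20] list-decode Tanner codes from erasures using a constant number of large classes of mutually determined symbols. Our use of large components is in the same spirit. The sampling argument behind Theorem 3, and the distance bound of about $\alpha n/(2\epsilon)$, are due to Chen, Cheng, Li and Ouyang [CCLO21].

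**Upper bounds on the distance.** Theorem 2 uses a form of the hypergraph Moore bound. This was proved up to logarithmic factors in [GKM22, HKM23, HKM+24], and without them in [BKN+26, SH26]. We include a proof of the constant-degree form that we need. It follows [HKM+24], and we claim no novelty for it.

## 2 Technical Overview

### 2.1 Expander codes & guessing

Suppose classical Peeling stops on a set $S$, so that every adjacent check sees at least two bits of $S$. A check that sees exactly two determines their sum. Regard these checks as the edges of a *pair graph* on $S$. Guessing one bit then determines its whole component.

If $S$ has noticeably more than $\Delta_V|S|/3$ neighbors, the pair graph has many edges. If small sets expand well, small components have few edges. Together, these facts force a component of size $\Omega(n)$. Each guess therefore removes $\Omega(n)$ bits, and only $O(1)$ guesses occur.

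This argument tolerates expansion parameters above $1/2$. At high rates, the Moore bound places a codeword roughly at the scale where random graphs have expansion parameter $1/2$. The true distance is therefore within reach.

### 2.2 Quantum Expander Codes & Column-Peeling

The argument does not apply directly to the quantum code, since the support of each generator is a stopping set of constant size. We instead work with columns. Let $H$ be the check matrix of $G$. An error consists of columns $x_v$ for $v\in V$ and $y_\zeta$ for $\zeta\in C$. Its syndrome has columns
$$\sigma_\zeta=\sum_{v\in\Gamma(\zeta)}x_v+H^{\mathsf T}y_\zeta .$$

**Vignette #1.** Suppose $x_v$ is the only unresolved column adjacent to $\zeta$, and let $P$ be its set of erased positions. Outside $P$, the vector $\sigma_\zeta$ is a classical syndrome of $y_\zeta$. We use it to recover $y_\zeta$ except on a set $S$ of size $O(|P|)$. This determines $x_v$ up to $H^{\mathsf T}g$, for an unknown $g$ supported in $S$. Adding generators removes this term and adds $g$ to the neighboring $y$-columns.

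We have thus exchanged $|P|$ erased positions of $x$ for $O(|P|)$ erased positions of $y$. The erasure may grow. However, no position of $x$ is ever added, so the total growth is $O(|L|)$.

**Vignette #2.** Suppose the set of unresolved $x$-columns has no unique neighbor. Its pair graph then has a component with $\Omega(n)$ columns. Only $O(n)$ qubits are erased, so one of these columns contains $O(1)$ of them. We guess those bits, after which Vignette #1 clears the component. At the end, one small linear system determines valid values for all the guesses.

### 2.3 Comparison with other erasure decoders

Small-Set-Peeling shrinks the erasure in every step, which is the source of the condition $\epsilon<1/4$. It also makes no progress on a classical stopping set placed in one row of $V\times V$, since that erasure has neither a unique neighbor nor a valid pair. Ostrev's decoder likewise needs its row and column sets to be peelable. Column-Peeling needs neither property.

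## 3 Background & Definitions

### 3.1 Expander graphs

For a set $S$ on one side of $G$, let $\Gamma(S)$ be its neighborhood. Let $\Gamma^u(S)$ be the set of vertices with exactly one neighbor in $S$. We write $\Delta$ for the degree on the side containing $S$, and say that $S$ *$\epsilon$-expands* if $|\Gamma(S)|\ge(1-\epsilon)\Delta|S|$. Counting edges shows that such a set satisfies
$$|\Gamma^u(S)|\ge(1-2\epsilon)\Delta|S|.\tag{1}$$
The graph is an *$(\alpha_V,\epsilon_V,\alpha_C,\epsilon_C)$ bidirectional expander* if all subsets of $V$ of size at most $\alpha_Vn$ $\epsilon_V$-expand, and all subsets of $C$ of size at most $\alpha_Cm$ $\epsilon_C$-expand.

### 3.2 Pair graphs

Let $S$ and $P$ be sets on opposite sides of $G$. The *pair graph* $\Pi(S,P)$ is a multigraph on $S$. For each vertex outside $P$ with exactly two neighbors in $S$, it has an edge joining those two neighbors. We call $(S,P)$ *stuck* if $S\neq\emptyset$ and $\Gamma^u(S)\subseteq P$.

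**Observation 5.**
1. *If every component of $\Pi(S,P)$ $\epsilon$-expands in $G$, then $\Pi(S,P)$ has at most $\epsilon\Delta|S|$ edges.*
2. *If $S'\subseteq S$ and $\Gamma^u(S')\subseteq P$, then $S'$ is a union of components of $\Pi(S,P)$.*

*Proof.* The edges of a component $X$ come from distinct vertices with two neighbors in $X$. There are at most $\Delta|X|-|\Gamma(X)|$ of these, which gives part 1. For part 2, an edge with exactly one end in $S'$ would come from a vertex of $\Gamma^u(S')\setminus P$. ∎

**Definition 6.** Let $r,\delta>0$ and $\kappa\ge1$. The graph $G$ is *$(r,\kappa,\delta)$-cascading* if $\Pi(S,P)$ has a component with at least $r/\kappa$ vertices whenever $(S,P)$ is stuck, $|S|\le r$, and either

- $S\subseteq V$ and $P=\emptyset$, or
- $S\subseteq C$ and $|P|<\delta|S|$.

### 3.3 Quantum Expander Codes

All linear algebra is over $\mathbb F_2$. Let $H\in\mathbb F_2^{C\times V}$ be the biadjacency matrix of $G$. The qubits of $\mathcal H$ are $(V\times V)\sqcup(C\times C)$. We treat $Z$-type errors; exchanging the two factors gives the $X$-type case.

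An error is a pair of matrices $(x,y)\in\mathbb F_2^{V\times V}\times\mathbb F_2^{C\times C}$, with syndrome
$$\sigma(x,y)=xH^{\mathsf T}+H^{\mathsf T}y .$$
The *stabilizers* are the pairs $(H^{\mathsf T}g,\ gH^{\mathsf T})$ with $g\in\mathbb F_2^{C\times V}$. They have zero syndrome. Two errors are *equivalent* if they differ by a stabilizer. The distance $D$ is the least weight of a non-stabilizer with zero syndrome.

Subscripts on matrices denote columns, as in Section 2.2. For $v\in V$ and $g\in\mathbb F_2^C$, the following operation adds a stabilizer:
$$x_v\leftarrow x_v+H^{\mathsf T}g,\qquad y_\zeta\leftarrow y_\zeta+g\quad\text{for all }\zeta\in\Gamma(v).\tag{2}$$

### 3.4 Projections of sets

Given an erasure $L$, for $v\in V$ and $\zeta\in C$ put
$$P_v=\{\nu\in V:(\nu,v)\in L\},\qquad Q_\zeta=\{c\in C:(c,\zeta)\in L\}.$$
The *projections* of $L$ are $A=\{v:P_v\ne\emptyset\}$ and $B=\bigcup_\zeta Q_\zeta$. Both have size at most $|L|$. An error $(x,y)$ is *$(A,B)$-supported* if the nonzero columns of $x$ lie in $A$ and the nonzero rows of $y$ lie in $B$. Every error supported in $L$ has this property.

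### 3.5 Distance

Let $d$ and $\tilde d$ be the distances of $\ker H$ and $\ker H^{\mathsf T}$, where the zero code has distance $\infty$. The next lemma is standard [TZ14]; see also [Ost26].

**Lemma 7.** *If $|A|<d$ and $|B|<\tilde d$, every $(A,B)$-supported error with zero syndrome is a stabilizer. Moreover, $D=\min(d,\tilde d)$.*

*Proof.* Since $|A|<d$, there is a matrix $M$ with $wH^{\mathsf T}M=w$ for all row vectors $w$ supported in $A$. Put $g=yM$. Its nonzero rows lie in $B$, and
$$H^{\mathsf T}g=H^{\mathsf T}yM=xH^{\mathsf T}M=x.$$
Hence $H^{\mathsf T}(y+gH^{\mathsf T})=0$. Each column of $y+gH^{\mathsf T}$ is supported in $B$, and $|B|<\tilde d$, so $y=gH^{\mathsf T}$. This proves the first claim, which implies $D\ge\min(d,\tilde d)$.

Conversely, let $0\ne w\in\ker H$ and $\nu\in\operatorname{supp}w$. The error $(\mathbf 1_\nu w^{\mathsf T},0)$ has zero syndrome. It is not a stabilizer, since the unit vector $\mathbf 1_\nu$ is not in $(\ker H)^\perp=\operatorname{im}H^{\mathsf T}$. Thus $D\le d$. In the same way, $(0,w\mathbf 1_\zeta^{\mathsf T})$ with $0\neq w\in\ker H^{\mathsf T}$ and $\zeta\in\operatorname{supp}w$ gives $D\le\tilde d$. ∎

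## 4 Column-Peeling & its analysis

All four theorems follow from one statement.

**Theorem 8.** *Let $G$ be $(r,\kappa,\delta)$-cascading. Column-Peeling with parameter $\delta$ corrects every erasure $L$ with $|L|\le\min(r,D-1)$, in time $\operatorname{poly}(\Delta_C,\kappa,1/\delta)\cdot|L|$.*

Section 4.1 presents the decoder, and Section 4.2 derives the cascading property from expansion. Sections 4.3 and 4.4 prove Theorem 8.

### 4.1 Decoder

Guessed bits are read in order from a tape $\gamma$. Ties are broken by a fixed rule that looks at neither the syndrome nor the tape.

The first subroutine partly recovers a vector supported in $Q\subseteq C$. It is given a vector $b$ that equals the classical syndrome outside $P\subseteq V$.

> **Algorithm 1: Resolve$(Q,P,b)$**
>
> Set $S\leftarrow Q$ and $u\leftarrow0\in\mathbb F_2^C$. Repeatedly apply the first rule that is available.
> 1. If there is $\nu\in\Gamma^u(S)\setminus P$, let $c$ be its neighbor in $S$. Set $u(c)\leftarrow b(\nu)+(H^{\mathsf T}u)(\nu)$ and delete $c$ from $S$.
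> 2. If $|P|<\delta|S|$, pick $c$ in a largest component of $\Pi(S,P)$. Set $u(c)$ to the next tape bit and delete $c$ from $S$.
> 3. Return $(S,u)$.

The second subroutine produces one candidate correction for each tape. It updates working copies of the sets $Q_\zeta$ and of the syndrome. The sets $A$, $B$ and $P_v$ stay fixed.

> **Algorithm 2: Sweep$(L,\sigma,\gamma)$**
>
> 1. Set $R\leftarrow A$ and $(\hat x,\hat y)\leftarrow(0,0)$.
> 2. While $R\ne\emptyset$, perform (a) or (b), and then (c).
>    - (a) If there is $\zeta\in\Gamma^u(R)$, let $v$ be its neighbor in $R$. Compute $(S,u)\leftarrow\text{Resolve}(Q_\zeta,P_v,\sigma_\zeta)$. Let $\hat x_v$ equal $\sigma_\zeta+H^{\mathsf T}u$ on $P_v\cup\Gamma(S)$, and zero elsewhere.
>    - (b) Otherwise, in a largest component of $\Pi(R,\emptyset)$, pick $v$ with $|P_v|$ smallest. Fill $\hat x_v$ on $P_v$ with the next $|P_v|$ tape bits. Set $S\leftarrow\emptyset$.
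>    - (c) For each $\zeta'\in\Gamma(v)$, set $\sigma_{\zeta'}\leftarrow\sigma_{\zeta'}+\hat x_v$ and $Q_{\zeta'}\leftarrow Q_{\zeta'}\cup S$. Delete $v$ from $R$.
> 3. For each $\zeta$ with $Q_\zeta\ne\emptyset$, let $\hat y_\zeta$ be the vector returned by $\text{Resolve}(Q_\zeta,\emptyset,\sigma_\zeta)$.
> 4. Return $\hat E(\gamma)=(\hat x,\hat y)$.

Every set and every branch in these subroutines depends only on $L$, and every operation on bit values is linear. So the number $J$ of tape bits read depends only on $L$, and $\gamma\mapsto\hat E(\gamma)$ is an affine map on $\mathbb F_2^J$.

> **Algorithm 3: Column-Peeling$(L,\sigma)$**
>
> 1. Determine the affine map $\hat E$ by running Sweep on the zero tape and on the $J$ unit tapes.
> 2. Use Gaussian elimination to find any $\gamma\in\mathbb F_2^J$ for which $\hat E(\gamma)$ has the input syndrome.
> 3. Return $\hat E(\gamma)$.

### 4.2 Existence of large components

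Both lemmas here concern sets on one fixed side of $G$, which may be either side.

**Lemma 9.** *Suppose sets of size at most $a$ $\epsilon$-expand, and sets of size at most $r$ $\epsilon'$-expand. Let $(S,P)$ be stuck, with $|S|\le r$ and $|P|<\frac13(2-\epsilon-3\epsilon')\Delta|S|$. Then $\Pi(S,P)$ has a component with more than $a$ vertices.*

*Proof.* Suppose not. By Observation 5, the pair graph has $n_2\le\epsilon\Delta|S|$ edges. Exactly $n_2$ vertices of $\Gamma(S)\setminus P$ have two neighbors in $S$, and the others have at least three. Hence $\Delta|S|\ge3|\Gamma(S)\setminus P|-n_2$, and
$$|\Gamma(S)|\le\frac{1+\epsilon}3\Delta|S|+|P|<(1-\epsilon')\Delta|S|.$$
This contradicts the expansion of $S$. ∎

When expansion is known at only one scale, we transfer it to larger sets by sampling. Part 1 below is the bound of [CCLO21].

**Lemma 10.** *Suppose sets of size at most $a$ $\epsilon$-expand, where $a\ge2$ is an integer and $0<\epsilon<1/4$. Let $(S,P)$ be stuck.*
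1. *If $P=\emptyset$, then $|S|>(a-1)/(2\epsilon)$.*
2. *If $|P|<\epsilon^2\Delta|S|/10$ and $|S|\le(1/\epsilon-4/3)(a-1)$, then $\Pi(S,P)$ has a component with more than $a$ vertices.*

*Proof.* Put $s=|S|$. In both parts, (1) forces $s>a$. Let $\rho=(a-1)/(s-1)<1$, and let $T$ be a uniformly random $a$-subset of $S$. Write $p_j$ for the probability that $T$ contains $j$ given elements. Then $sp_2=a\rho$ and $p_3\le\rho p_2$.

We always have $\Delta a-|\Gamma(T)|\le\epsilon\Delta a$. A vertex with $j$ neighbors in $S$ contributes
$$\varphi(j)=jp_1-\Pr[T\text{ meets a given }j\text{-set}]$$
to the expectation of the left side. The probability here is concave in $j$ and vanishes at $j=0$, so $\varphi(j)/j$ is nondecreasing. Also
$$\varphi(1)=0,\qquad\varphi(2)=p_2,\qquad\varphi(3)=3p_2-p_3\ge3p_2(1-\rho/3).$$

In part 1, every neighbor of $S$ has $j\ge2$. So $\epsilon\Delta a\ge\Delta sp_2/2=\Delta a\rho/2$. This gives $\rho\le2\epsilon$, as required.

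In part 2, suppose all components have at most $a$ vertices. The pair graph then has $n_2\le\epsilon\Delta s$ edges. At least $\Delta s-2n_2-2|P|$ edges of $G$ join $S$ to vertices with $j\ge3$. Therefore
$$\begin{aligned}\epsilon\Delta a&\ge p_2\big[n_2+(\Delta s-2n_2-2|P|)(1-\rho/3)\big]\\&\ge\Delta a\rho\big[\epsilon+(1-2\epsilon)(1-\rho/3)-\epsilon^2/5\big],\end{aligned}$$
where we used that the first bracket decreases with $n_2$. With $\mu=1/\rho$, this reads
$$f(\mu):=\epsilon\mu+\frac{1-2\epsilon}{3\mu}\ \ge\ 1-\epsilon-\frac{\epsilon^2}5.\tag{3}$$
We have $1<\mu<\mu_0:=1/\epsilon-4/3$. The function $f$ is convex, and
$$f(1)=\frac{1+\epsilon}3,\qquad f(\mu_0)=1-\epsilon-\frac{2\epsilon^2}{9-12\epsilon}.$$
Both values are smaller than the right side of (3), a contradiction. ∎

### 4.3 Analyzing a single iteration

Fix $G$ and $L$ as in Theorem 8, and an error $E$ supported in $L$.

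**Lemma 11.** *Resolve$(Q,P,b)$ returns a set $S\subseteq Q$ with $|S|\le|P|/\delta$, and a vector $u$ supported in $Q\setminus S$. Suppose $w$ is supported in $Q$ and $b=H^{\mathsf T}w$ outside $P$. Then the tape bits read by the call can be chosen so that $w+u$ is supported in $S$.*

*Proof.* The first claim follows from the three rules. For the second, we maintain that $u=w$ outside $S$ and $u=0$ on $S$. In rule 1, this gives $b(\nu)=w(c)+(H^{\mathsf T}u)(\nu)$, so $u(c)$ is set to $w(c)$. In rule 2, choose the tape bit $w(c)$. ∎

Call a state of the loop in Sweep *faithful* if $E+(\hat x,0)$ is equivalent to an error $(x,y)$ such that

- $x_v=0$ for $v\notin R$,
- $\operatorname{supp}x_v\subseteq P_v$ for $v\in R$, and
- $\operatorname{supp}y_\zeta\subseteq Q_\zeta$ for all $\zeta$.

The working syndrome is always that of $E+(\hat x,0)$. In a faithful state it therefore equals $\sigma(x,y)$.

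**Lemma 12.** *If the state is faithful before an iteration, then the tape bits read in that iteration can be chosen so that it is faithful afterwards.*

*Proof.* In case (b), choose the bits so that $\hat x_v=x_v$.

In case (a), $v$ is the only neighbor of $\zeta$ in $R$, so $\sigma_\zeta=x_v+H^{\mathsf T}y_\zeta$. This equals $H^{\mathsf T}y_\zeta$ outside $P_v$. By Lemma 11, we can choose the bits so that $g=y_\zeta+u$ is supported in $S$. Then
$$\sigma_\zeta+H^{\mathsf T}u=x_v+H^{\mathsf T}g .$$
This vector is supported in $P_v\cup\Gamma(S)$, so it equals $\hat x_v$. After $\hat x_v$ is added, column $v$ of the error is $H^{\mathsf T}g$. Operation (2) clears this column and adds $g$ to $y_{\zeta'}$ for each $\zeta'\in\Gamma(v)$. Step (c) adds $S$ to exactly these sets $Q_{\zeta'}$. ∎

The next lemma holds for every tape. Put $\lambda=1+\Delta_V/\delta$.

**Lemma 13 (Bounded growth and few guesses).** *Throughout Sweep, $Q_\zeta\subseteq B$ for all $\zeta$. The sets $Q_\zeta$ receive at most $\lambda|L|$ elements in total, counting initial elements and repetitions. Moreover, $J\le\kappa^2+2\kappa\lambda$.*

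*Proof.* Step (c) only copies elements between the sets $Q_\zeta$, which gives the first claim. Each $v\in A$ is processed once and causes at most $\Delta_V|P_v|/\delta$ insertions. This gives the second.

Consider a call to Resolve. When rule 2 applies, $(S,P)$ is stuck, $|P|<\delta|S|$ and $|S|\le|B|\le r$. So the chosen component has at least $r/\kappa$ vertices. By part 2 of Observation 5, all of them are deleted before the next guess. The call therefore makes at most $\kappa|Q|/r\le\kappa$ guesses.

Each $\zeta$ is used at most once in step 2(a), since it has no neighbor in $R$ afterwards. It is used at most once more in step 3. All calls together thus read at most $2\kappa\lambda|L|/r\le2\kappa\lambda$ bits.

Similarly, the components chosen in step 2(b) are disjoint and have at least $r/\kappa$ vertices each. That step therefore occurs at most $\kappa$ times. By averaging over the component, the chosen column has $|P_v|\le\kappa|L|/r\le\kappa$. These steps read at most $\kappa^2$ bits. ∎

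### 4.4 Proof of Theorem 8

#### 4.4.1 Correctness

The initial state is faithful. By Lemma 12, some choice of tape bits keeps it faithful until $R=\emptyset$. At that point, $E+(\hat x,0)$ is equivalent to an error $(0,y)$ with $\operatorname{supp}y_\zeta\subseteq Q_\zeta$ and $\sigma_\zeta=H^{\mathsf T}y_\zeta$. By Lemma 11 with $P=\emptyset$, the remaining bits can be chosen so that $\hat y=y$. For this tape, $\hat E(\gamma)$ is equivalent to $E$. Hence the system in Algorithm 3 has a solution.

Now let $\gamma$ be any solution. By construction and Lemma 13, $\hat E(\gamma)$ is $(A,B)$-supported. So $E+\hat E(\gamma)$ is $(A,B)$-supported and has zero syndrome. Since $|A|,|B|\le|L|<D=\min(d,\tilde d)$, Lemma 7 shows that it is a stabilizer.

#### 4.4.2 Time complexity

We work on a RAM, with $G$ stored as adjacency lists. The erasure, the syndrome and the output are lists. Scratch arrays are cleared after use by revisiting the entries that were written. In this subsection, $O(\cdot)$ hides a polynomial in $\Delta_C$, $\kappa$ and $1/\delta$.

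Store each $P_v$, $Q_\zeta$ and $\sigma_\zeta$ as a list, and implement step (c) by appending. When a list is read, repeated entries are merged for $Q_\zeta$ and cancelled in pairs for $\sigma_\zeta$. The lists $Q_\zeta$ have total length at most $\lambda|L|$. For every tape, $|\hat x_v|\le(1+\Delta_C/\delta)|P_v|$, so the lists $\sigma_\zeta$ have total length $O(|L|)$. Each list is passed to Resolve at most twice.

Both deletion loops keep neighbor counts and a queue of usable unique neighbors, at cost $O(1)$ per deletion. Each guess requires one search for components. This costs $O(|Q|)$ in Resolve, where it happens at most $\kappa$ times per call. It costs $O(|A|)$ in step 2(b), which happens at most $\kappa$ times overall. One run of Sweep therefore takes $O(|L|)$ time.

By Lemma 13, there are $J+1=O(1)$ runs. The final system has $J$ unknowns and $O(|L|)$ nontrivial equations, so it is also solved in $O(|L|)$ time. ∎

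### 4.5 Proofs of Theorems 1 and 3

For Theorem 1, apply Lemma 9 to each side. It shows that $G$ is $(r,\kappa,\delta)$-cascading with
$$r=\min(\beta_Vn,\beta_Cm),\qquad\kappa=\max\Big(1,\frac{\beta_V}{\alpha_V},\frac{\beta_C}{\alpha_C}\Big),\qquad\delta=\frac{(2-\epsilon_C-3\epsilon'_C)\Delta_C}3 .$$
Theorem 8 then applies.

For Theorem 3, let $r$ be the smaller of the last two terms in its displayed minimum. By part 2 of Lemma 10, $G$ is $(r,\kappa,\delta)$-cascading with $\kappa=\max(1/\epsilon_V,1/\epsilon_C)$ and $\delta=\epsilon_C^2\Delta_C/10$. Theorem 8 gives the first claim.

The support of a nonzero codeword has no unique neighbor. So part 1 of Lemma 10 and Lemma 7 give
$$D>\min\Big\{\frac{a_V-1}{2\epsilon_V},\ \frac{a_C-1}{2\epsilon_C}\Big\}.$$
Since $1/(2\epsilon)\le1/\epsilon-4/3$ for $\epsilon<1/4$, the second claim follows. ∎

## 5 Random graphs & the true distance

We use the configuration model, in which the half-edges on the two sides are matched uniformly at random. For fixed degrees, the resulting graph is simple with probability bounded away from zero [McK84]. Conditioned on being simple, it is uniform. So events of probability $1-o(1)$ ("w.h.p.") transfer to the uniform model.

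### 5.1 Expansion

The following estimate is standard.

**Lemma 14.** *Fix $\epsilon\in(0,1)$ with $\epsilon\Delta_V>1$. W.h.p., every $S\subseteq V$ with*
$$|S|\le\frac m{\Delta_V}\big(2^{\Delta_V+1}e\Delta_C\big)^{-1/(\epsilon\Delta_V-1)}$$
*$\epsilon$-expands. The same holds with the sides exchanged, where the prefactor is $n/\Delta_C=m/\Delta_V$.*

*Proof.* Expose the half-edges of an $s$-set one at a time. Each lands on a previously hit check with conditional probability at most $\Delta_Vs/m$. The set fails to expand only if this happens more than $\epsilon\Delta_Vs$ times. The probability that some $s$-set fails is thus at most
$$\Big(\frac{en}s\Big)^s2^{\Delta_Vs}\Big(\frac{\Delta_Vs}m\Big)^{\epsilon\Delta_Vs}=\Big[2^{\Delta_V}e\Delta_C\Big(\frac{\Delta_Vs}m\Big)^{\epsilon\Delta_V-1}\Big]^s .$$
This is at most $2^{-s}$ in the stated range, and tends to zero for each fixed $s$. So the sum over $s$ tends to zero. ∎

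### 5.2 An upper bound on the distance

The proof below is the walk-counting argument on Kikuchi graphs from [HKM+24], applied to subsets of linear size. We call the vertices of $V$ *bits*.

**Lemma 15.** *Fix $k\ge3$ and $0<\tau\le1/4$ such that $q:=\lfloor2^{-k}\tau^{1-k/2}\rfloor\ge2$. Let $m$ be sufficiently large. Consider a bipartite graph without 4-cycles that has $m$ checks and*
$$n'\ge2^{2k+11}\,\tau^{1-k/2}\log_2(1/\tau)\,m$$
*bits, each of degree $k$. Its code has a nonzero word of weight at most $12\,\tau\log_2(1/\tau)\,m$.*

*Proof.* **Buckets.** While at least $n'/2$ bits are unused, some check has at least $kn'/(2m)\ge q$ unused neighbors. Put $q$ of them in a new *bucket*, with that check as its center. This yields at least $n'/(2q)$ disjoint buckets. For a bit $v$ in a bucket, let $\pi(v)$ be $\Gamma(v)$ without the center. Within a bucket, the sets $\pi(v)$ are disjoint, because there are no 4-cycles.

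**An auxiliary graph.** Let $k_0=\lfloor(k-1)/2\rfloor$ and $k_1=k-1-k_0$. Call a bit $v$ in a bucket *active* at $T\subseteq C$ if $|\pi(v)\cap T|\in\{k_0,k_1\}$. Suppose a bucket has exactly two active bits $v,v'$, and that $|\pi(v)\cap T|+|\pi(v')\cap T|=k-1$. Then join $T$ to
$$T'=T\oplus\pi(v)\oplus\pi(v')=T\oplus\Gamma(v)\oplus\Gamma(v')$$
by an edge labeled $\{v,v'\}$. The same conditions hold at $T'$, and $|T'|=|T|$. We obtain an undirected multigraph on the subsets of $C$. At each vertex, the labels of the incident edges are pairwise disjoint.

**Its degree.** Let $T$ contain each check independently with probability $\tau$. Since $k_0\ge k/2-1$, a bit is active with probability at most $2^{k-1}\tau^{k_0}\le1/(2q)$. Two given bits of a bucket have intersection sizes $k_0$ and $k_1$ with probability at least $(\tau/2)^{k-1}$. Independently, the other bits of the bucket are all inactive with probability at least $1/2$. The expected degree of $T$ is therefore at least
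$$\frac{n'}{2q}\cdot\frac{q^2}4\cdot\Big(\frac\tau2\Big)^{k-1}\cdot\frac12\ \ge\ 2^{-2k-4}\,n'\tau^{k/2}=:\omega .$$

All degrees are at most $n'$, and $\Pr[|T|>2\tau m]\to0$. So for large $m$, there is an $\ell\le2\tau m$ such that the $\ell$-subsets have average degree at least $\omega/2$. Repeatedly deleting vertices of degree below $\omega/4$ leaves a nonempty subgraph of minimum degree at least $\omega/4$.

**Counting walks.** Let $h=\lfloor3\tau m\log_2(1/\tau)\rfloor$. The hypothesis on $n'$ gives $\omega\ge24h$. For large $m$,
$$\binom m\ell\le\Big(\frac e{2\tau}\Big)^{2\tau m}\le\tau^{-5\tau m/2}<2^h .$$
Fix a vertex $T_0$ of the subgraph, and consider walks of length $h$ from $T_0$ with pairwise disjoint labels. At each step, the bits already used exclude at most $2h$ edges. So there are at least $(\omega/4-2h)^h\ge(4h)^h$ such walks.

The union of the labels along a walk is a set $X$ of $2h$ bits. A given $X$ arises from at most $(2h)^h$ walks, since at each vertex one bit of $X$ identifies the next edge. Hence at least $2^h$ different sets $X$ occur.

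The end of the walk has indicator vector $\mathbf 1_{T_0}+H\mathbf 1_X$, and there are fewer than $2^h$ possible ends. Thus $H\mathbf 1_X=H\mathbf 1_{X'}$ for some $X\ne X'$. Their sum is a nonzero codeword of weight at most $4h$. ∎

### 5.3 Proof of Theorem 2

Take $\epsilon_V=2/5$, $\epsilon'_V=13/25$ and $\epsilon_C=\epsilon'_C=1/4$. These satisfy the inequalities in Theorem 1. For $\Delta_V\ge3$ and $\Delta_C\ge5$, Lemma 14 supplies the required expansion w.h.p., with a constant $\alpha_V>0$ and
$$\beta_Vn=c\,m\,\Delta_C^{-\theta_0},\qquad\alpha_C=\beta_C=\frac1{\Delta_V}\big(2^{\Delta_C+1}e\Delta_V\big)^{-1/(\Delta_C/4-1)}.$$
Here $\theta_0=1/(\epsilon'_V\Delta_V-1)$, and $c>0$ depends only on $\Delta_V$. As $\Delta_C\to\infty$, we have $\beta_C\to1/(16\Delta_V)$.

Because $\epsilon_V'>1/2$, we can fix $\theta$, depending only on $\Delta_V$, such that
$$\theta_0<\theta<\frac1{\Delta_V/2-1}.$$
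Put $\tau=\Delta_C^{-\theta}$ and $k=\Delta_V$. The expected number of 4-cycles in $G$ is $O(1)$. So w.h.p., deleting all bits on 4-cycles leaves $n'\ge n/2=m\Delta_C/(2\Delta_V)$ bits.

The quantity $\tau^{1-k/2}$ is a power of $\Delta_C$ with exponent strictly between $0$ and $1$. Lemma 15 therefore applies once $\Delta_C$ is large. A codeword on the remaining bits is also a codeword of $G$, so
$$D\le d\le12\,\theta\,m\,\Delta_C^{-\theta}\log_2\Delta_C .$$
Since $\theta>\theta_0$, this is at most $\min(\beta_Vn,\beta_Cm)$ for all sufficiently large $\Delta_C$. The radius in Theorem 1 is then $D-1$. ∎

**Remark (the gain over the design distance).** Fix $\Delta_V\ge5$ and let $j=\lfloor\Delta_V/4\rfloor+1$. Implied constants in this remark depend only on $\Delta_V$. For a random set of $t\ge2j$ checks, the expected number of bits with at least $j$ neighbors in the set is at least $n(t/2m)^j$. For large $\Delta_C$, this is at least $4t$ for some $t=O(m\Delta_C^{-1/(j-1)})$.

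Hence some $4t$ bits have at most $t+4t(\Delta_V-j)\le\frac34\Delta_V\cdot4t$ neighbors. So the radius guaranteed by [KP26] is $O(m\Delta_C^{-1/(j-1)})$, however the expansion parameters are chosen.

On the other hand, $j<\Delta_V/2$, so we can fix $\epsilon<1/2$ with $\epsilon\Delta_V>j$. Lemma 14 on both sides, (1) and Lemma 7 give $D=\Omega(m\Delta_C^{-1/(\epsilon\Delta_V-1)})$ w.h.p. The ratio of the two radii therefore tends to infinity with $\Delta_C$.

### 5.4 Proof of Theorem 4

Consider a side with $M$ vertices of degree $k$, and a set of $s=\xi M$ of them, where $0<\xi\le0.05$. Its half-edges are matched to a uniformly random $ks$-subset of the $kM$ half-edges on the other side. Suppose $W$ of these subsets are designated *bad*. The expected number of $s$-sets matched to a bad subset is
$$W\frac{\binom Ms}{\binom{kM}{ks}}\le W\binom Ms^{1-k}\le W\,(8s)^{(k-1)/2}\,e^{(k-1)s(\ln\xi-1+0.51\xi)}.\tag{4}$$
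Here we used $\binom Ms\ge e^{M\mathrm h(\xi)}/\sqrt{8s}$ [MS77, Ch. 10], where $\mathrm h$ is the binary entropy in nats. We also used $\mathrm h(\xi)\ge\xi(1-\ln\xi-0.51\xi)$ for $\xi\le0.05$.

**Sets of bits.** Take $M=n$, $k=3$ and $\xi\le0.023$. Call a subset bad if no check has exactly one half-edge in it, and at most $1.001s$ checks have exactly two. For any $z>0$ and $0<t\le1$,
$$W\le p^{n/2}z^{-3s}t^{-1.001s},\qquad p=1+15tz^2+20z^3+15z^4+6z^5+z^6 .$$
Choose $z=0.32\,\xi^{1/3}\le0.0911$ and $t=0.14\,\xi/z^2$. Then
$$\xi^{1/3}\le t<1,\qquad z^3t=0.0448\,\xi^{4/3},\qquad p\le1+2.802\,\xi .$$
Since $\ln(1+x)\le x-0.47x^2$ for $0\le x\le0.065$, we have $\frac n2\ln p\le s(1.401-1.8\xi)$. Also $-\ln0.0448<3.106$. So (4) is at most $8s\,e^{sF(\xi)}$, where
$$F(\xi)=\frac{1.999}3\ln\xi+2.507 .$$
As $\ln0.023<-3.772$, we have $F(\xi)<-0.006$ throughout the range. For each fixed $s$, $F(s/n)\to-\infty$. The sum over $s$ therefore tends to zero.

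Thus, w.h.p., every stuck pair $(S,\emptyset)$ with $S\subseteq V$ and $|S|\le0.023n$ has more than $1.001|S|$ edges in its pair graph. Apply Lemma 14 with $\epsilon=1.001/3$. It gives a constant $\alpha>0$ such that, w.h.p., all sets of at most $\alpha n$ bits $\epsilon$-expand. By part 1 of Observation 5, each of these pair graphs has a component with more than $\alpha n$ vertices.

**Sets of checks.** Take $M=m=n/2$, $k=6$ and $\xi\le0.046$. Call a subset bad if at most $s$ bits have exactly one half-edge in it. With $t=z=\sqrt{\xi/2}\le0.152$,
$$W\le(1+3tz+3z^2+z^3)^{2m}z^{-6s}t^{-s}\le e^{s(6+z)}(\xi/2)^{-7s/2}.$$
So (4) is at most $(8s)^{5/2}e^{s(1.5\ln\xi+3.7)}$. Here $1.5\ln\xi+3.7<-0.9$, and the sum over $s$ tends to zero as before. Thus, w.h.p., every nonempty $S\subseteq C$ with $|S|\le0.023n$ has more than $|S|$ unique neighbors.

With $\delta=1$, the second case of Definition 6 therefore never arises. So $G$ is w.h.p. $(0.023n,\kappa,1)$-cascading with $\kappa=\max(1,0.023/\alpha)$, and Theorem 8 completes the proof. ∎
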